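# Variational correctness beyond bounded contrast: Sharp stability of the least-squares loss for diffusion, and its breakdown for elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first-order system least-squares (FOSLS) loss certifies the flux predicted by a neural operator up to a stability constant. The known bounds for this constant are powers of the contrast of the coefficient, and are therefore exponential in the amplitude of a lognormal field. We determine its worst-case size. For stationary diffusion on a Lipschitz domain in $\mathbb R^d$ with mixed boundary conditions, consider the coefficients of contrast at most $\kappa$ whose logarithm has $\gamma$-Hölder seminorm at most $L$. The largest stability constant in this class has the exact order $\min\{\sqrt\kappa,(1+L)^{d/\gamma}\}$. It is thus polynomial in the amplitude, and for untruncated lognormal fields the mean loss controls the mean squared flux error up to a logarithmic factor. No such bound exists for planar linear elasticity. For every fixed Poisson ratio and every $\delta>0$, there are smooth Young's moduli of contrast at most $\kappa$ and logarithmic gradient $O(\log\kappa)$ for which the stress error exceeds the residual by a factor $\kappa^{1/2-\delta}$.

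## 1 Introduction

A residual loss is called *variationally correct* if it bounds the squared solution error from above and below [2]. The FOSLS functional [3] has this property and involves only $L_2$-norms. Qiu, Dahmen and Chen [1] use it to train reduced basis neural operators for stationary diffusion and linear elasticity. Their surrogates output the flux or the stress directly, and the loss estimates the error of this output in $H(\operatorname{div})$.

The value of such an estimate depends on its constant. For a diffusion coefficient with $\alpha\le\mathfrak p\le\beta$, the bound in [1, Appendix B.1] carries the factor $\beta/\alpha$. Two of the three benchmarks in [1] involve exponentials of Gaussian fields. There the contrast $\beta/\alpha$ is unbounded over the parameter set and exponential in the amplitude of the field. The theory is applied after truncating the fields, as it is in the sequel [4]. Nevertheless, the errors observed in [1] are close to the square root of the loss. This suggests a question: *when the logarithm of the coefficient is regular, does the contrast enter the stability constant at all?*

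Earlier work on high contrast changes the loss or the norm. Weighted FOSLS losses are robust in energy norms [5], but converting an energy error into an $L_2$ flux error costs a factor $\sqrt\beta$. Ultraweak DPG losses are provably robust in an ideal form, which involves a dual norm [6]. For interface problems, robust locally computable estimators can fail to exist [7]. The standard lognormal theory bounds moments of $\beta$ and $1/\alpha$ [8].

The closest precedent is finite-dimensional. Stewart [9] and Todd [10] proved that diagonally weighted projections onto a fixed subspace are bounded independently of the weights. Vavasis [11] applied this to finite element systems on a fixed mesh. Our upper bound is a continuum counterpart of this principle. We are not aware of an earlier contrast-free bound for the continuous problem, or of a determination of its order.

**Contributions.**

1. *Contrast-free stability.* If the contrast is bounded on balls of radius $h$, the stability constant is $O(h^{-d})$, whatever the global contrast (Theorem 1).
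2. *Exact worst case.* We determine the joint dependence on contrast and Hölder regularity up to constant factors, in every dimension $d\ge2$ (Theorem 2).
3. *Lognormal coefficients.* We obtain an error–residual relation in the mean, without truncation and with polynomial dependence on the amplitude (Corollary 1).
4. *Breakdown for elasticity.* The corresponding constant for stresses can be exponential in the logarithmic gradient, however the constitutive residual is weighted (Theorem 3).

Section 2 defines the stability constant and reduces it to a dual estimate. Sections 3 and 4 treat diffusion and elasticity, and Section 5 discusses limitations. The two constructions behind the lower bounds are given in the appendices.

## 2 Background and orientation

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. The Dirichlet boundary $\Gamma_D$ is nonempty and closed. We assume that $\Gamma_D\cap B(x,r)$ has surface measure at least $cr^{d-1}$ for $x\in\Gamma_D$ and $r\le1$. Any nonempty union of faces of a polytope qualifies.

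We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L_2(\Omega)$, and $\|\cdot\|_G$ for the $L_2(G)$-norm. Set
$$
\mathbb U=\{v\in H^1(\Omega):v|_{\Gamma_D}=0\},\qquad
\Sigma=\{\tau\in H(\operatorname{div};\Omega):(\tau,\nabla v)=-(\operatorname{div}\tau,v)\ \ \forall v\in\mathbb U\},
$$
and $\mathbb H=\Sigma\times\mathbb U$. The coefficient $\mathfrak p$ is a measurable scalar or symmetric matrix field with optimal ellipticity bounds $0<\alpha\le\beta<\infty$. Its contrast is $\kappa(\mathfrak p)=\beta/\alpha$.

Let $s(\mathfrak p)\in\mathbb H$ be the flux–potential pair that solves the diffusion problem after the boundary data have been lifted as in [1, Section 3.1]. The loss of a prediction $\tilde s\in\mathbb H$ is computable from the data. In terms of the error $e=[\tau,v]=\tilde s-s(\mathfrak p)$, it equals
$$
\mathcal L(\tilde s;\mathfrak p)=\|\mathcal B_{\mathfrak p}e\|^2=\|\tau-\mathfrak p\nabla v\|^2+\|\operatorname{div}\tau\|^2 .
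$$
A prediction contains two approximations of the flux, one from each component. We measure both errors and define the *stability constant* by
$$
\|e\|_{\mathfrak p}^2=\|\tau\|_{H(\operatorname{div})}^2+\|\mathfrak p\nabla v\|^2,\qquad
K(\mathfrak p)=\sup_{0\ne e\in\mathbb H}\frac{\|e\|_{\mathfrak p}}{\|\mathcal B_{\mathfrak p}e\|}.
$$
Multiplying $\mathfrak p$ by a positive constant does not change $K(\mathfrak p)$, and
$$
\tfrac12\,\mathcal L(\tilde s;\mathfrak p)\le\|\tilde s-s(\mathfrak p)\|_{\mathfrak p}^2\le K(\mathfrak p)^2\,\mathcal L(\tilde s;\mathfrak p).\tag{1}
$$
The usual energy argument gives $\|v\|_{H^1}\lesssim\alpha^{-1}\|\mathcal B_{\mathfrak p}e\|$; see [1, Appendix B.1]. In the norm of $H(\operatorname{div})\times H^1$ we therefore have
$$
\|\tilde s-s(\mathfrak p)\|_{\mathbb H}\lesssim\big(K(\mathfrak p)+\alpha^{-1}\big)\,\mathcal L(\tilde s;\mathfrak p)^{1/2}.\tag{2}
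$$

For $F\in L_2(\Omega;\mathbb R^d)$, let $w_F\in\mathbb U$ solve
$$
(\mathfrak p\nabla w_F,\nabla v)=(\mathfrak pF,\nabla v),\qquad v\in\mathbb U.\tag{3}
$$

**Lemma 1.** *Suppose that $\|\nabla w_F\|\le K_1\|F\|$ and $\|w_F\|\le K_0\|F\|$ for all $F$. Then*
$$
\|\mathfrak p\nabla v\|\le K_1\|\tau-\mathfrak p\nabla v\|+K_0\|\operatorname{div}\tau\|,\qquad[\tau,v]\in\mathbb H,
$$
*and $K(\mathfrak p)\lesssim1+K_0+K_1$. In particular, $K(\mathfrak p)\lesssim\sqrt{\kappa(\mathfrak p)}$.*

*Proof.* By (3), the symmetry of $\mathfrak p$ and the definition of $\Sigma$,
$$
(\mathfrak p\nabla v,F)=(\mathfrak p\nabla v,\nabla w_F)=-(\tau-\mathfrak p\nabla v,\nabla w_F)-(\operatorname{div}\tau,w_F).
$$
Take the supremum over $\|F\|=1$, and bound $\|\tau\|$ by the triangle inequality. Testing (3) with $w_F$ gives $\alpha\|\nabla w_F\|^2\le\beta\|F\|^2$. The last claim then follows from Poincaré's inequality. ∎

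**Remark 1.** Pointwise weights cannot improve (1) by more than a factor two. Suppose that bounded scalar weights $\omega_1,\omega_2$ satisfy
$$
c_1\|e\|_{\mathfrak p}^2\le\|\omega_1(\tau-\mathfrak p\nabla v)\|^2+\|\omega_2\operatorname{div}\tau\|^2\le c_2\|e\|_{\mathfrak p}^2,\qquad e\in\mathbb H.
$$
Take $v=0$ and $\tau=\tau_0((\cdot-x)/r)$, where $\tau_0$ is a test field, first solenoidal and then not. Letting $r\to0$ at Lebesgue points gives $\omega_1^2,\omega_2^2\le c_2$. Hence $c_2/c_1\ge K(\mathfrak p)^2$.

## 3 Stationary diffusion

### 3.1 A contrast-free upper bound

Write $\Omega_r(x)=\Omega\cap B(x,r)$.

**Theorem 1.** *Let $0<h\le1$, and assume that the restriction of $\mathfrak p$ to $\Omega_h(x)$ has contrast at most $\Lambda$ for every $x\in\Omega$. Then*
$$
\|\mathfrak p\nabla v\|\le C\big(h^{-d}\|\tau-\mathfrak p\nabla v\|+h^{1-d}\|\operatorname{div}\tau\|\big),\qquad[\tau,v]\in\mathbb H,\tag{4}
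$$
*and $K(\mathfrak p)\le Ch^{-d}$. The constant $C$ depends only on $\Omega$, $\Gamma_D$ and $\Lambda$.*

We first recall two standard local estimates. They hold for $x\in\Omega$, $w\in\mathbb U$ and $r\le r_0$, where $r_0$ depends only on the geometry.

The first is Poincaré's inequality. For a geometric constant $\lambda\ge1$, there is a number $c$, equal to zero if $B(x,r)$ meets $\Gamma_D$, such that
$$
\|w-c\|_{\Omega_r(x)}\le Cr\|\nabla w\|_{\Omega_{\lambda r}(x)}.\tag{5}
$$

The second combines the Caccioppoli and De Giorgi estimates. Suppose that $\mathfrak p$ has contrast at most $\Lambda$ on $\Omega_{2r}(x)$, and that $(\mathfrak p\nabla w,\nabla v)=0$ for all $v\in\mathbb U$ supported in $B(x,2r)$. Let $c$ be any number, equal to zero if $B(x,2r)$ meets $\Gamma_D$. Then
$$
r^{d/2}\|w-c\|_{L_\infty(\Omega_r(x))}+r\|\nabla w\|_{\Omega_r(x)}\le C\|w-c\|_{\Omega_{2r}(x)}.\tag{6}
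$$
The interior proof, see [12, Chapter 4], applies up to the boundary. It uses only Sobolev's inequality and the test functions $\chi^2(\pm(w-c)-k)_+$, with $k\ge0$ and $\chi$ a cutoff. These belong to $\mathbb U$.

*Proof of Theorem 1.* Take $r=c_0h$, with a geometric constant $c_0$ such that $6r\le r_0$ and $6\lambda r\le h$. Suppose first that $F$ vanishes outside $\Omega_r(x_0)$, and write $w=w_F$.

**Near the source.** Equation (3) gives $(\mathfrak p\nabla w,\nabla w)\le(\mathfrak pF,F)$. The local contrast bound then yields
$$
\|\nabla w\|_{\Omega_{6\lambda r}(x_0)}\le\Lambda^{1/2}\|F\|.\tag{7}
$$
By (5), there is a number $c$, equal to zero if $B(x_0,6r)$ meets $\Gamma_D$, with
$$
\|w-c\|_{\Omega_{6r}(x_0)}\le Cr\|F\|.\tag{8}
$$
Let $y\in\Omega$ lie in the shell $3r<|y-x_0|<4r$. Then $B(y,2r)$ is contained in $B(x_0,6r)$, and $F$ vanishes on it. Thus (6) gives
$$
|w-c|\le M:=Cr^{1-d/2}\|F\|\quad\text{on the shell.}
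$$

**Maximum principle.** Define $\psi(t)=(t-c-M)_+-(c-M-t)_+$. Let $\chi$ be smooth, equal to zero on $B(x_0,3r)$ and to one outside $B(x_0,4r)$. Set
$$
v=\chi\psi(w)-\psi(0)=\chi\big(\psi(w)-\psi(0)\big)-(1-\chi)\psi(0).
$$
The first term on the right belongs to $\mathbb U$. So does the second, because either $c=0$, and then $\psi(0)=0$, or the support of $1-\chi$ misses $\Gamma_D$.

Since $\psi(w)=0$ on the shell, $\nabla v$ equals $\nabla w$ on the set $\{|x-x_0|>3r,\ |w-c|>M\}$ and vanishes elsewhere. Testing (3) with $v$ gives $(\mathfrak p\nabla v,\nabla v)=0$, so $v=0$. Near $x_0$ this says that $\psi(0)=0$, and it follows that $\psi(w)=0$ outside $B(x_0,3r)$. Hence
$$
|c|\le M,\qquad |w|\le2M\quad\text{on }\Omega\setminus B(x_0,3r).\tag{9}
$$

**Away from the source.** Cover $\Omega\setminus B(x_0,5r)$ by $O(r^{-d})$ balls $B(y,r)$ centered in this set. On each of them, (6) with constant zero and (9) give $\|\nabla w\|_{\Omega_r(y)}\le C\|F\|$. Together with (7)–(9), this proves
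$$
\|\nabla w\|\le Cr^{-d/2}\|F\|,\qquad\|w\|\le Cr^{1-d/2}\|F\|.
$$

**General sources.** Split $F$ into $O(r^{-d})$ disjointly supported pieces $F_i$ of the above kind. Since $\sum_i\|F_i\|\le Cr^{-d/2}\|F\|$, Lemma 1 applies with $K_1=Cr^{-d}$ and $K_0=Cr^{1-d}$. ∎

### 3.2 The exact worst case

Fix $\gamma\in(0,1]$ and let $[\,\cdot\,]_\gamma$ be the $\gamma$-Hölder seminorm on $\Omega$. Denote by $\mathfrak P(\kappa,L)$ the set of scalar coefficients with $\kappa(\mathfrak p)\le\kappa$ and $[\log\mathfrak p]_\gamma\le L$.

**Theorem 2.** *For all $\kappa\ge1$ and $L\ge0$,*
$$
\sup_{\mathfrak p\in\mathfrak P(\kappa,L)}K(\mathfrak p)\eqsim\min\big\{\sqrt\kappa,\ (1+L)^{d/\gamma}\big\},
$$
*with constants depending only on $\Omega$, $\Gamma_D$ and $\gamma$.*

The lower bound comes from an electrical circuit. A residual spread over $n$ cells acts as $n$ current sources in parallel, and their total current is forced through $n$ other cells in series. The difficulty is to insulate this circuit within a volume of $O(n)$ cells while $\log\mathfrak p$ varies by $O(1)$ per cell. Appendix A does this and proves the following statement.

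**Proposition 1.** *For every $n=2^k$ there are a scalar coefficient $\mathfrak p$ and a pair $[\tau,v]\in\mathbb H$ such that*
$$
\kappa(\mathfrak p)\le Cn^2,\qquad[\log\mathfrak p]_\gamma\le Cn^{\gamma/d},\qquad\operatorname{div}\tau=0,\qquad\|\tau\|\ge cn\|\tau-\mathfrak p\nabla v\|>0.
$$
*The constants $c,C>0$ depend only on $\Omega$ and $\gamma$.*

*Proof of Theorem 2.* The upper bound follows from Lemma 1 and from Theorem 1 with $h=(1+L)^{-1/\gamma}$ and $\Lambda=e^2$.

If the minimum exceeds a sufficiently large constant, apply Proposition 1 with the largest $n=2^k$ for which $Cn^2\le\kappa$ and $Cn^{\gamma/d}\le L$. Otherwise use $K(\mathfrak p)\ge1$, which follows by taking $v=0$. ∎

Proposition 1 bounds $\|\tau\|$ itself from below. For coefficients normalized by $\alpha=1$, Theorem 2 therefore also gives the exact order of the best constant in (2).

### 3.3 Lognormal coefficients

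Let $\bar m\in C^\gamma(\bar\Omega)$, and let $m_0$ be a centered Gaussian field with paths in $C^\gamma(\bar\Omega)$. For constants $p_0,t\ge0$, consider
$$
\mathfrak p=p_0+\exp(\bar m+tm_0).
$$
The Darcy benchmark of [1] has this form with $p_0=0.01$.

**Corollary 1.** *Let $\tilde s$ be a measurable surrogate with values in $\mathbb H$, and write $\mathcal L=\mathcal L(\tilde s(\mathfrak p);\mathfrak p)$. Assume that $0<\mathbb E[\mathcal L^2]<\infty$, and put $\vartheta=\mathbb E[\mathcal L^2]/\mathbb E[\mathcal L]^2$. Then*
$$
\tfrac12\mathbb E[\mathcal L]\le\mathbb E\big[\|\tilde s(\mathfrak p)-s(\mathfrak p)\|_{\mathfrak p}^2\big]\le C(1+t)^{2d/\gamma}(1+\log\vartheta)^{d/\gamma}\,\mathbb E[\mathcal L],
$$
*where $C$ is independent of $t$, $p_0$, the data and the surrogate.*

*Proof.* Put $q=d/\gamma$ and $X=1+[m_0]_\gamma$. The function $m\mapsto\log(p_0+e^m)$ is 1-Lipschitz, so Theorem 2 gives $K(\mathfrak p)\le C(1+t)^qX^q$. By Fernique's theorem, $\mathbb E[e^{cX^2}]<\infty$ for some $c>0$. Splitting at $X^2=R$ and applying the Cauchy–Schwarz inequality, we obtain
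$$
\mathbb E[X^{2q}\mathcal L]\le\big(R^q+Ce^{-cR/4}\vartheta^{1/2}\big)\,\mathbb E[\mathcal L].
$$
Choose $R=1+2c^{-1}\log\vartheta$ and use (1). ∎

The ratio $\vartheta$ involves only values of the loss, so no reference solutions are needed to estimate it.

**Remark 2.** The same constant governs perturbations of the coefficient. Let $u,\tilde u$ solve the diffusion problem with the same data and scalar coefficients $\mathfrak p,\tilde{\mathfrak p}$. Let $\sigma=\mathfrak p\nabla u$ and $\tilde\sigma=\tilde{\mathfrak p}\nabla\tilde u$. The pair $[\sigma-\tilde\sigma,u-\tilde u]$ lies in $\mathbb H$, and its only residual is $(\mathfrak p/\tilde{\mathfrak p}-1)\tilde\sigma$. Therefore
$$
\|\sigma-\tilde\sigma\|\le C\big(1+[\log\mathfrak p]_\gamma\big)^{d/\gamma}\,\|\mathfrak p/\tilde{\mathfrak p}-1\|_{L_\infty}\,\|\tilde\sigma\|.
$$

## 4 Linear elasticity

Let $d=2$. As in [1], the stiffness tensor is $E(x)\mathcal C_0$. Here $\mathcal C_0$ is a fixed positive definite isotropic tensor, determined by the Poisson ratio, and $E$ is Young's modulus. For a load $f\in L_2(\Omega;\mathbb R^2)$, let $u\in\mathbb U^2$ solve
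$$
(E\mathcal C_0\varepsilon(u),\varepsilon(v))=(f,v),\qquad v\in\mathbb U^2,
$$
where $\varepsilon(u)=\operatorname{sym}\nabla u$. Define
$$
\sigma_E(f)=E\mathcal C_0\varepsilon(u),\qquad K_{\rm el}(E)=\sup_{f\ne0}\frac{\|\sigma_E(f)\|}{\|f\|}.
$$
Regarded as a prediction error, the pair $[\sigma_E(f),u]$ has zero constitutive residual, and its loss is $\|f\|^2$. Thus $K_{\rm el}(E)$ is a lower bound for the constant in any $L_2$ stress estimate based on the FOSLS loss, whatever weight the constitutive term carries.

The energy estimate and Korn's inequality give $K_{\rm el}(E)\lesssim\sqrt{\kappa(E)}$. Regularity of $\log E$ brings almost no improvement.

**Theorem 3.** *For every $\delta\in(0,1/2)$ there is a constant $C_\delta$, depending also on $\Omega$, $\Gamma_D$ and $\mathcal C_0$, with the following property. For every $\kappa\ge C_\delta$ there is a smooth positive $E$ such that*
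$$
\kappa(E)\le\kappa,\qquad\|\nabla\log E\|_{L_\infty}\le C_\delta\log\kappa,\qquad K_{\rm el}(E)\ge\kappa^{1/2-\delta}.
$$
*In particular, the supremum of $K_{\rm el}(E)$ over $\|\nabla\log E\|_{L_\infty}\le L$ is $\exp(\Theta(L))$ as $L\to\infty$.*

The proof is given in Appendix B. A logarithmic gradient of order $\log\kappa$ is the least that contrast $\kappa$ allows. For a diffusion coefficient of the same regularity, (4) bounds the ratio of flux to load by $C\log\kappa$. The two models therefore differ exponentially, although their stability proofs in [1] run in parallel.

The step of Theorem 1 that has no elastic counterpart is the maximum principle. A passive conductor cannot amplify a current, whereas a lever can amplify a force. We obtain repeated amplification by grading one of Milton's auxetic composites [13] exponentially in the radial direction.

Multiplying $E$ by a constant leaves $K_{\rm el}(E)$ unchanged. We may thus arrange $E\ge2$. Then $E=1+\exp(\mathfrak p)$, as in [1], with $\|\nabla\mathfrak p\|_{L_\infty}\le2C_\delta\log\kappa$.

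## 5 Conclusions, limitations, and future work

For diffusion, the FOSLS loss certifies fluxes with a constant that is polynomial in the Hölder seminorm of the log-coefficient, and the degree $d/\gamma$ is optimal. For elasticity, the worst-case constant is exponential.

Several limitations remain. The bounds concern the worst case, and do not explain why the ratios measured in [1] are so close to one. Large jumps of the coefficient enter through $\Lambda$, so Theorem 1 gives nothing new for high-contrast inclusions. The lower inequality in (1) uses the norm $\|\cdot\|_{\mathfrak p}$; in the $\mathbb H$-norm its constant still depends on $\beta$. Theorem 3 is proved only in the plane.

The typical size of $K$ and $K_{\rm el}$ for Gaussian samples of large amplitude is left open.

## Appendix A. Proof of Proposition 1

### A.1 The circuit

We use a recursive layout whose gaps take up summable fractions of the volume, as in Osgood's curves of positive area [14]. Put $\ell_j=\lceil(j+10)^{1/\gamma}\rceil$.

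A *device of level $j$* consists of a box $\prod_i[-a_i,a_i]$, with integers $a_i\ge2\ell_j$, and a network of edges of $\mathbb Z^d$ inside it. The network has $2^j$ marked points, called *resistors*, and two *terminals* $\pm a_de_d$. Its *stubs* are the two axial segments of length $\ell_j$ that end at the terminals. We maintain the following property:

$(*)$ Every point of the network at distance less than $\ell_j$ from the boundary of the box lies on a stub.

The device of level 0 is the axial segment of the cube $[-2\ell_0,2\ell_0]^d$, with a resistor at the origin.

To pass from level $j-1$ to level $j$, write $a=a_1$, $b=a_d$ and $\ell=\ell_j$. Place two copies of the device at $\pm ae_1$. In the $(x_1,x_d)$-plane, consider the perimeter of the rectangle with corners $(\pm(2a+\ell),\pm(b+\ell))$. Mark on it the points
$$
\mathrm{NW},\mathrm{NE}=(\mp a,\,b+\ell),\qquad\mathrm{SW},\mathrm{SE}=(\mp a,\,-b-\ell),\qquad\mathrm W,\mathrm E=(\mp(2a+\ell),\,0).
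$$
Join the four old terminals to NW, NE, SW and SE by vertical segments. Attach outward stubs of length $\ell$ at W and E. Then add the following arcs of the perimeter:

- for a *series* device, W–SW, NW–NE and SE–E;
- for a *parallel* device, W–NW–NE and SW–SE–E.

The new box has half-widths $2a+2\ell$ and $a_i+2\ell$, $i\ge2$. Finally, permute the coordinates cyclically so that $x_1$ becomes the last one. Property $(*)$ holds by construction. Each half-width is doubled once in every $d$ steps, so the half-widths at level $j$ are at most
$$
C\sum_{i\le j}\ell_i2^{(j-i)/d}\le C2^{j/d}.
$$

Build one device of level $k$ from series steps only, and one from parallel steps only. Their boxes are equal. Join them by one more step, using the arcs NW–NE and SW–SE and no new stubs. The result is a closed network $\mathcal N$ of level $k+1$, contained in a cube of volume $O(n)$.

Let a unit current circulate in $\mathcal N$, divided equally among the $n$ parallel resistors. Denote the tangential current field by $I$. Define a potential $U:\mathcal N\to[0,1]$ that is locally constant away from the resistors. In the direction of the current, $U$ drops by $1/n$ at each series resistor and rises by 1 at each parallel resistor. At a resistor it takes either adjacent value. On every subdevice of level $j\le k+1$,
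$$
\sup|I|\cdot\operatorname{osc}U\le2^j/n.\tag{A.1}
$$

**Lemma 2.** *Let $x,y\in\mathcal N$ and $U(x)\ne U(y)$. Then*
$$
|I(x)|\,|U(x)-U(y)|\le2^{|x-y|^\gamma}/n.
$$
*If also $|x-y|<10$, then $x$ and $y$ lie in a common device of level 0, with its resistor between them.*

*Proof.* Let $j$ be the lowest level of a subdevice that contains both points. We claim that $|x-y|\ge\ell_{j-1}$ if $j\ge1$. Both assertions then follow from (A.1), because $\ell_{j-1}^\gamma\ge j$ and $\ell_{j-1}\ge10$.

Suppose that $|x-y|<\ell_{j-1}$. The points do not lie in the same copy of level $j-1$. By $(*)$, each lies on a stub of one of the two copies or on a segment added in step $j$. The union of these stubs and segments contains no resistor and has two or three components. Since $a,b\ge2\ell_{j-1}$, the coordinates above show that these components are at least $\ell_{j-1}$ apart. So $x$ and $y$ lie in the same component, which contradicts $U(x)\ne U(y)$. ∎

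### A.2 From the circuit to fields

Let $\phi$ be a standard mollifier supported in the unit ball, and let $\pi:\mathbb R^d\to\mathcal N$ be a measurable nearest-point map. Choose a smooth cutoff $0\le\chi\le1$ with $|\nabla\chi|\le1$. It should equal one within distance $\ell_k+1$ of $\mathcal N$ and be supported in a cube $Q$ of volume $O(n)$. With $ds$ denoting arc length on $\mathcal N$, set
$$
J=\phi*(I\,ds),\qquad V=\chi\cdot\big(\phi*(U\circ\pi)\big).
$$
Kirchhoff's law gives $\operatorname{div}J=0$. Since $\mathcal N$ consists of lattice edges, $|J|+|\nabla V|\le C$.

Let $P$ and $S$ be the unions of the open balls of radius 9 around the parallel and the series resistors, respectively. These balls are disjoint.

**Lemma 3.** *The following statements hold.*

1. $|J(x)|\,|\nabla V(y)|\le C\,4^{|x-y|^\gamma}/n$ *for all $x,y\in\mathbb R^d$.*
2. *This product vanishes if $x\notin P$, $y\notin S$ and $|x-y|\le1$.*
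3. $\int_PJ\cdot\nabla V=1$ *and* $\|J\|_P+\|\nabla V\|_S\le Cn^{-1/2}$.

*Proof.* If $J(x)\ne0$, choose $x'\in\mathcal N$ with $|x-x'|\le1$ and $|J(x)|\le C|I(x')|$. We have
$$
|\nabla(\phi*(U\circ\pi))(y)|\le C\sup_{|z-y|\le1}|U(\pi(z))-U(x')|.
$$
For these $z$,
$$
|\pi(z)-x'|\le2|z-x'|\le2|x-y|+4.
$$
Lemma 2 now gives statement 1 for the term in which $\chi$ is not differentiated. If $\nabla\chi(y)\ne0$, then $|x-y|\ge\ell_k$, so $2^{|x-y|^\gamma}\ge n$. This covers the other term.

Suppose that the product is nonzero and $|x-y|\le1$. Then some $z$ as above has $U(\pi(z))\ne U(x')$ and $|\pi(z)-x'|\le6$. By Lemma 2, $x$ and $y$ lie within distance 8 of a common resistor. They therefore both lie in $P$ or both lie in $S$, which proves statement 2.

Within distance less than 10 of a resistor, $\pi$ is the orthogonal projection onto its axial segment. In the ball of radius 9, the field $J$ is thus a mollified straight current, and $V$ is a mollified step in the axial direction. Each ball of $P$ carries current $1/n$ across a rise of height 1, and so contributes $1/n$ to the integral. Moreover, $|J|\le C/n$ on $P$ and $|\nabla V|\le C/n$ on $S$. Since $|P|=|S|\le Cn$, statement 3 follows. ∎

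### A.3 The coefficient

For a constant $\delta\in(0,1)$ to be fixed below, put $A=\log(16/\delta)$ and
$$
\mathfrak p(y)=\max\Big\{\frac\delta n,\ n\sup_{x\notin P}|J(x)|^2e^{-A|x-y|^\gamma}\Big\}.
$$
Then $\delta/n\le\mathfrak p\le Cn$. Since $|x-y|^\gamma$ is a metric, $[\log\mathfrak p]_\gamma\le A$.

Outside $P$ we have $\mathfrak p\ge n|J|^2$. Outside $S$, statements 1 and 2 of Lemma 3 give
$$
\mathfrak p|\nabla V|^2\le\frac Cn\max\Big\{\delta,\ \sup_{r>1}(16e^{-A})^{r^\gamma}\Big\}\le\frac{C\delta}n.
$$
Both fields are supported in $Q$. Hence, with $C$ independent of $n$ and $\delta$,
$$
\int_{P^c}\mathfrak p^{-1}|J|^2\le C,\qquad\int_{S^c}\mathfrak p|\nabla V|^2\le C\delta.\tag{A.2}
$$

Translate $\Omega$ and dilate it by a factor of order $n^{1/d}$ so that it contains $\bar Q$. On this domain, let $v\in\mathbb U$ solve
$$
(\mathfrak p\nabla v,\nabla\varphi)=(1_PJ,\nabla\varphi),\qquad\varphi\in\mathbb U.
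$$
Then $\tau=\mathfrak p\nabla v-1_PJ$ belongs to $\Sigma$ and is divergence free.

Since $J$ is solenoidal and compactly supported, the right-hand side also equals $-(1_{P^c}J,\nabla\varphi)$. Testing with $v$ and using (A.2) gives $\|\mathfrak p^{1/2}\nabla v\|\le C$. Now test with $V$, and recall that $\tau=\mathfrak p\nabla v$ on $S$:
$$
1=\int_S\tau\cdot\nabla V+\int_{S^c}\mathfrak p\nabla v\cdot\nabla V\le Cn^{-1/2}\|\tau\|+C\sqrt\delta.
$$
Fix $\delta$ so that the last term is at most $1/2$. Then
$$
\|\tau\|\ge cn^{1/2},\qquad0<\|\tau-\mathfrak p\nabla v\|=\|J\|_P\le Cn^{-1/2}.
$$
Scaling back to $\Omega$ preserves the ratio of these norms and the contrast. It multiplies the Hölder seminorm by a factor of order $n^{\gamma/d}$. ∎

## Appendix B. Proof of Theorem 3

### B.1 Results from homogenization

We use two known results.

**Milton's composites** ([13]; see also [15]). For every positive definite isotropic planar tensor $\mathcal C_0$, there are periodic two-phase composites of $\mathcal C_0$ and a positive multiple of $\mathcal C_0$ whose effective tensor $\mathcal C_*$ is isotropic and has an arbitrarily small ratio of bulk to shear modulus. In terms of the Lamé parameters of $\mathcal C_*$, this ratio is $(\lambda_*+\mu_*)/\mu_*>0$.

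**H-convergence** [16, Chapter 1]. For uniformly bounded and uniformly positive definite elasticity tensors, H-convergence is metrizable and is implied by convergence almost everywhere. Rescalings of a periodic tensor H-converge to its effective tensor. Suppose that $\mathcal C_j$ H-converges to $\mathcal C_*$, that $U_j\rightharpoonup U$ in $H^1$, and that symmetric fields $G_j$ converge to $G$ in $L_2$. If the divergences of $S_j=\mathcal C_j(\varepsilon(U_j)+G_j)$ are precompact in $H^{-1}$, then
$$
S_j\rightharpoonup\mathcal C_*(\varepsilon(U)+G).\tag{B.1}
$$
The version with $G_j$ follows from the usual oscillating test functions $W_j$, by applying the div–curl lemma to both sides of $S_j:\varepsilon(W_j)=(\varepsilon(U_j)+G_j):\mathcal C_j\varepsilon(W_j)$.

### B.2 A Bloch wave

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^2$. For $U\in H^1(\mathbb T;\mathbb C^2)$, $z\in\mathbb C$ and $t\ge0$, define
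$$
D_{z,t}U=\operatorname{sym}\big(\nabla U-(1+z)\,U\otimes e_1\big)+t\begin{pmatrix}0&-U_2/2\\-U_2/2&U_1\end{pmatrix}.
$$
For an elasticity tensor $\mathcal C$, define $\mathcal A(\mathcal C,z,t):H^1\to H^{-1}$ by the bilinear form
$$
\langle\mathcal A(\mathcal C,z,t)U,W\rangle=\int_{\mathbb T}\mathcal C\,D_{z,t}U:D_{-z,t}W\,dy.
$$
Complex vectors satisfy $|\operatorname{sym}(a\otimes\zeta)|^2\ge\frac12|a|^2|\zeta|^2$. By Parseval's identity,
$$
\|D_{z,t}U\|_{\mathbb T}\ge c\|U\|_{H^1}\qquad\text{for }|z|\le\tfrac12\text{ and small }t.\tag{B.2}
$$
The fields $D_{-z,t}\bar U$ and $\overline{D_{z,t}U}$ differ by a term of order zero. This gives the Gårding inequality
$$
\operatorname{Re}\langle\mathcal AU,\bar U\rangle\ge c\|U\|_{H^1}^2-C\|U\|_{\mathbb T}^2,\tag{B.3}
$$
with constants depending only on the bounds of $\mathcal C$. In particular, $\mathcal A$ is Fredholm of index zero.

**Lemma 4.** *Let $0<\delta<1/2$. There are a smooth positive function $\eta$ on $\mathbb T$ and a number $\delta_0>0$ with the following property. For every sufficiently large integer $N$ there exist $z$ and $U$ such that*
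$$
|z|\le\delta,\qquad\operatorname{Re}z\ge\delta_0,\qquad\|U\|_{H^1}=1,\qquad\mathcal A(\eta\mathcal C_0,z,1/N)U=0.
$$

*Proof.* **The homogenized problem.** Choose a Milton tensor $\mathcal C_*$ with $\lambda_*<0$ for which
$$
b=\Big(\frac{-\lambda_*}{\lambda_*+2\mu_*}\Big)^{1/2}\in(0,1)
$$
is so close to one that $z_0=\sqrt{2-2b}<\delta$.

For $\xi\in\mathbb Z^2$, put $\zeta=i\xi-(1+z)e_1$, $\zeta'=\zeta+2e_1$ and
$$
q=\zeta\cdot\zeta'=(z-i\xi_1)^2-1-\xi_2^2.
$$
On the Fourier mode $\xi$, the operator $-\mathcal A(\mathcal C_*,z,0)$ acts by the matrix $\mu_*qI+\lambda_*\zeta'\zeta^\top+\mu_*\zeta\zeta'^\top$. Its determinant is
$$
\mu_*(\lambda_*+2\mu_*)q^2+4\lambda_*\mu_*\xi_2^2=\mu_*(\lambda_*+2\mu_*)\big(q^2-4b^2\xi_2^2\big).
$$
This is the characteristic polynomial of an exponentially graded solid; compare [17].

The operator thus fails to be invertible exactly on the discrete set of points $z=i\xi_1\pm(1+\xi_2^2\pm2b\xi_2)^{1/2}$. The point $z_0$ is one of them, with $\xi=(0,1)$. Choose a closed disc $\Delta\subset\{|z|<\delta,\ \operatorname{Re}z>0\}$, centered at $z_0$, that contains no other such point.

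**Passage to the limit.** Restrict rescalings of the composite to $(0,2\pi)^2$, extend them periodically, and mollify. A diagonal choice gives smooth functions $\eta_j$ on $\mathbb T$, with uniform positive lower and upper bounds, such that $\eta_j\mathcal C_0$ H-converges to $\mathcal C_*$.

Suppose that $z_j\to z$, $t_j\to0$ and $U_j\rightharpoonup U$ in $H^1$. Then
$$
\mathcal A(\eta_j\mathcal C_0,z_j,t_j)U_j\to\Phi\ \text{ in }H^{-1}\quad\Longrightarrow\quad\mathcal A(\mathcal C_*,z,0)U=\Phi.\tag{B.4}
$$
Indeed, the zero-order part of $D_{z_j,t_j}U_j$ converges strongly in $L_2$. The divergence of $\eta_j\mathcal C_0D_{z_j,t_j}U_j$ is the sum of a sequence that converges in $H^{-1}$ and one that is bounded in $L_2$. So (B.1) applies.

**Persistence of the singular point.** We claim that for some $j$ and all large $N$, the operator $\mathcal A(\eta_j\mathcal C_0,z,1/N)$ has a nontrivial kernel for some $z\in\Delta$. This proves the lemma.

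If the claim is false, there are $N_j\ge j$ such that $\mathcal A_j(z)=\mathcal A(\eta_j\mathcal C_0,z,1/N_j)$ is invertible throughout $\Delta$. The inverses are uniformly bounded on $\partial\Delta$. Otherwise, along a subsequence, there would be $z_j\to z\in\partial\Delta$ and $U_j\rightharpoonup U$ with $\|U_j\|_{H^1}=1$ and $\mathcal A_j(z_j)U_j\to0$. By (B.3), $U\ne0$, and by (B.4), $\mathcal A(\mathcal C_*,z,0)U=0$. This contradicts the choice of $\Delta$.

The inverses are holomorphic in $z$. By the maximum modulus principle, the operators $\mathcal A_j(z_0)^{-1}$ are uniformly bounded as well. For any $\Phi\in H^{-1}$, apply (B.4) to a weakly convergent subsequence of $\mathcal A_j(z_0)^{-1}\Phi$. It follows that $\mathcal A(\mathcal C_*,z_0,0)$ is surjective. This is impossible, because the operator has index zero and a nontrivial kernel. ∎

### B.3 Amplification in an annulus

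After a translation and a dilation, $\Omega$ contains the closed disc of radius 2. Take $\eta$, $z$ and $U$ from Lemma 4, and put $\rho=\operatorname{Re}z\in[\delta_0,\delta]$. Constants below may depend on $\delta$, but not on $N$. Complex loads are admissible, since complexification does not change the norm of $f\mapsto\sigma_E(f)$.

**The modulus.** Use the coordinates $y_1=N\log|x|$ and $y_2=N\arg x$, so that $dx=|x|^2N^{-2}dy$. Since $N$ is an integer, $\eta(y)$ and $U(y)$ are single-valued functions of $x$. Define
$$
\log E=2g(y_1)+\chi_0(y_1)\log\eta(y).
$$
Here $g$ and $\chi_0$ are smooth, with derivatives bounded independently of $N$, and $g$ is nondecreasing. On $[-N-1,1]$ we require $g(y_1)=y_1$ and $\chi_0=1$. Outside $[-N-2,2]$ we require $g'=\chi_0=0$. Then $E$ is smooth, and
$$
\kappa(E)\le Ce^{2N},\qquad|\nabla\log E|\le CN,\qquad E\ge c\ \text{ for }|x|\ge1.\tag{B.5}
$$

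**An exact solution.** On the annulus $-N-1<y_1<1$, where $|x|\eqsim1$, let $u$ be the field with polar components $e^{-(1+z)y_1}U(y)$. In the polar frame its strain is
$$
\varepsilon(u)=\frac N{|x|}\,e^{-(1+z)y_1}D_{z,1/N}U.
$$
Write the polar components of a test field $v$ supported in the annulus as $e^{-(1-z)y_1}W(y)$. Since $\mathcal C_0$ is isotropic,
$$
\int E\mathcal C_0\varepsilon(u):\varepsilon(v)\,dx=\int\eta\,\mathcal C_0D_{z,1/N}U:D_{-z,1/N}W\,dy.
$$
The right-hand side vanishes by Lemma 4, tested with the periodization of $W$. Hence $\sigma=E\mathcal C_0\varepsilon(u)$ is divergence free in the annulus, and
$$
|\sigma|\eqsim Ne^{(1-\rho)y_1}|D_{z,1/N}U|.\tag{B.6}
$$

**Localization.** Let $\chi(y_1)$ be a smooth cutoff supported in $(-N-1,1)$ and equal to one on $[-N,0]$, with derivatives bounded independently of $N$. Then
$$
-\operatorname{div}\big(E\mathcal C_0\varepsilon(\chi u)\big)=-\sigma\nabla\chi-\operatorname{div}\big(E\mathcal C_0\operatorname{sym}(u\otimes\nabla\chi)\big)=f_-+f_+,
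$$
where $f_-$ and $f_+$ are supported in the inner and the outer transition ring, respectively. Both are bounded pointwise by $CN^2e^{(1-\rho)y_1}(|U|+|\nabla_yU|)$. Each ring meets $O(N)$ periodicity cells, so
$$
\|f_-\|\le CN^{3/2}e^{-(1-\rho)N},\qquad\|f_+\|\le CN^{3/2}.\tag{B.7}
$$
Since $\chi u\in\mathbb U^2$, uniqueness gives $E\mathcal C_0\varepsilon(\chi u)=\sigma_E(f_-)+\sigma_E(f_+)$.

**The outer load is negligible.** The load $f_+$ is supported in $\{|x|\ge1\}$, where $E\ge c$. Korn's inequality on the fixed domain $\Omega\setminus\bar B(0,1)$, whose boundary contains $\Gamma_D$, and the energy identity give
$$
\|E^{-1/2}\sigma_E(f_+)\|\le C\|f_+\|.
$$
Consider the ring $Z=\{-\delta N-2\pi<y_1<-\delta N\}$. For large $N$ we have $\chi=1$ and $E\le Ce^{-2\delta N}$ on $Z$. Using (B.7) for the first estimate, and (B.6) with (B.2) for the second, we obtain
$$
\|\sigma_E(f_+)\|_Z\le CN^{3/2}e^{-\delta N},\qquad\|\sigma\|_Z\ge cN^{1/2}e^{-\delta N}e^{\rho\delta N}.
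$$
Because $\rho\ge\delta_0$, the second quantity dominates the first as $N\to\infty$. Thus $\|\sigma_E(f_-)\|\ge e^{-\delta N}$ for large $N$, and (B.7) yields
$$
K_{\rm el}(E)\ge cN^{-3/2}e^{(1-2\delta)N}.
$$

Given a large $\kappa$, choose the largest $N$ for which the contrast bound in (B.5) is at most $\kappa$. Then $N=\frac12\log\kappa+O(1)$. Hence $|\nabla\log E|\le C\log\kappa$ and $K_{\rm el}(E)\ge\kappa^{1/2-2\delta}$. Replacing $\delta$ by $\delta/2$ proves the first assertion of Theorem 3.

The second assertion follows from the first, together with the bounds $K_{\rm el}(E)\lesssim\sqrt{\kappa(E)}$ and $\log\kappa(E)\lesssim\|\nabla\log E\|_{L_\infty}$. ∎
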